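# On Lattice Quantization Noise That Is Exactly $k$-wise I.I.D.

Claude

*Autonomous unpublished manuscript*

**Abstract.** The construction of a lattice and a cell such that any $k$ of the $n$ components of the quantization noise are exactly independent, with a prescribed density, is considered. Let the density be non-uniform, of bounded variation and of finite mean, and let $k=\lfloor\alpha n\rfloor$, with $\alpha$ below a positive threshold that depends on the density. The exponent of the largest possible cell volume is then determined in single-letter form. In particular, exactness for $k=o(n)$ costs no rate. For densities with a square-integrable derivative, $k=n-1$ is shown to be attainable in every dimension $n\ge2$.

## I. Introduction

Subtractive dithering turns a lattice quantizer into an additive noise channel. The error, known as lattice quantization noise (LQN), is independent of the input and uniform over the cell of the lattice. Zamir and Feder [1] showed that for the Voronoi cells of good lattices, LQN approaches white Gaussian noise in normalized divergence. Gariby and Erez [2] treated the cell itself as a design parameter. They approached, in the same sense, any i.i.d. law whose density is continuous and positive on a compact interval and zero elsewhere.

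Normalized divergence controls the marginals only approximately and only on average. Applications such as channel simulation and differential privacy call for an exact law. Known exact schemes obtain one by changing the quantizer: they draw its scale at random [3], [4], use cells of many shapes [5], or add a rejection loop [6]. Here we ask how much exactness a single fixed lattice with a single fixed cell can provide, and at what price.

LQN is uniform on a set, so it cannot equal a non-uniform product law. We show that it can nevertheless agree with that law on every proper subset of the coordinates, provided the density has a square-integrable derivative. For instance, some lattice tile of $\mathbb R^n$ has exactly white Gaussian marginals on all coordinate hyperplanes. Our main result gives the largest volume exponent of a cell that is exact on every $\alpha n$ coordinates, for small $\alpha$ and non-uniform densities of bounded variation and finite mean. We know of no earlier such construction for the Gaussian density, even for $k=1$.

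Several ingredients have precedents. Sets with given marginals, without a tiling requirement, were obtained by Gutmann, Kemperman, Reeds and Shepp [7], whose extreme point argument we adapt. Densities that are exactly uniform modulo a lattice, without prescribed marginals, appear in [8] and [9]. Our converse follows the polynomial method of Tietäväinen [10], and the duality between polynomials and limited independence is used as in Bazzi [11]. Uniform estimates for sums over random lattices and codes were proved in [12]–[14]. We need a version with exponentially small error and no convexity assumption. We prove it by adjoining random vectors one at a time, an idea that goes back to Rogers [15]. The main task is then to meet the tiling and marginal constraints simultaneously, with no loss of rate.

Section II states the results. Section III describes the lattices and how a cell is extracted. Section IV treats $k=n-1$, and Sections V and VI prove the main theorem. Section VII gives examples, which also show that some restrictions are necessary.

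## II. Preliminaries and statement of main results

### A. Lattices, cells and notation

Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice with dual $\Lambda^*$. A *cell* is a measurable set whose translates by $\Lambda$ partition $\mathbb R^n$. It need not be convex or bounded. All cells have the same volume $V$, and the LQN $\mathbf U$ is uniform on the chosen cell. At high resolution the rate of the quantizer is the differential entropy rate of the source minus $\frac1n\log V$, so a large $V$ is desirable. Logarithms are natural.

The periodization of an integrable function $F$ is
$$\mathcal PF(x)=V\sum_{\lambda\in\Lambda}F(x+\lambda).$$
Its Fourier coefficients are $\hat F(\xi)=\int F(x)e^{-2\pi i\xi\cdot x}dx$, $\xi\in\Lambda^*$. For a finite measure $\nu$ and a bounded $\Lambda$-periodic function $u$,
$$\mathcal P(\nu*F)=\nu*\mathcal PF,\qquad \mathcal P(uF)=u\,\mathcal PF. \tag{1}$$

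For a function or measure $a$ on $\mathbb R$ and $S\subset[n]$, we write $a^S$ for its tensor power over the coordinates in $S$, and $a^n=a^{[n]}$. The convolution $a^S*F$ acts on those coordinates only. The unit mass at zero is $\delta_0$. Relations between functions hold almost everywhere.

### B. Statement of main results

Let $W$ have density $f$, and let $\mathbf W$ have density $f^n$. Put $\iota=-\log f$, $h=\mathbb E\,\iota(W)$ and $v=\operatorname{Var}\iota(W)$.

**Definition 1.** $W$ is *regular* if $f$ has bounded variation, $\mathbb E|W|<\infty$, and $v>0$.

The last condition only excludes variables that are uniform on a set. Gaussian, Laplace and exponential variables are regular. So are the non-uniform targets of [2] that have bounded variation.

**Definition 2.** A density on $\mathbb R^n$ is *$k$-exact* if its marginal on every set $S$ of $k$ coordinates is $f^S$. A cell is $k$-exact if its LQN is. The supremum of the volumes of $k$-exact cells, over all lattices in $\mathbb R^n$, is denoted by $V_k(n)$.

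Define
$$R(\alpha)=\sup_{c>\log\|f\|_\infty}\left\{\frac{1-\alpha/2}{\mathbb E\,[(\iota(W)+c)^{-1}]}-c\right\}.$$

**Theorem 1.** *Let $W$ be regular. There is $\alpha_0=\alpha_0(f)>0$ such that for $0<\alpha<\alpha_0$,*
$$\lim_{n\to\infty}\frac1n\log V_{\lfloor\alpha n\rfloor}(n)=R(\alpha).$$
*For such $\alpha$ and any $\rho<R(\alpha)$, a random lattice of volume $e^{n\rho}$ has a $\lfloor\alpha n\rfloor$-exact cell with probability tending to one. As $\alpha\to0$,*
$$R(\alpha)=h-(1+o(1))\sqrt{2v\alpha}. \tag{2}$$

A $1$-exact cell satisfies $D(\mathbf U\|\mathbf W)=nh-\log V$. Thus, for $\alpha<\alpha_0$, the least divergence per dimension compatible with $\lfloor\alpha n\rfloor$-exactness tends to $h-R(\alpha)$. Letting $\alpha$ decrease slowly gives an exact version of the theorem of [2].

**Corollary 1.** *Let $W$ be regular and $k=o(n)$. For large $n$ there are lattices with $k$-exact cells such that $\frac1nD(\mathbf U\|\mathbf W)\to0$.*

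The next result concerns the other end of the range of $k$.

**Theorem 2.** *Let $f$ be a locally absolutely continuous density with $f'\in L^2$. There is $c_0>0$ such that $V_{n-1}(n)\ge c_0^{\,n}$ for every $n\ge2$.*

## III. Random lattices and the choice of a cell

A *random lattice* of volume $V$ is drawn from the unique $SL_n(\mathbb R)$-invariant probability measure on such lattices. Siegel's theorem [16] states that for $n\ge2$ and Borel $F\ge0$,
$$\mathbb E\sum_{\lambda\in\Lambda\setminus0}F(\lambda)=\frac1V\int F,\qquad \mathbb E\sum_{\xi\in\Lambda^*\setminus0}F(\xi)=V\int F. \tag{3}$$
Rogers' moment bound [17], applied to $X\cup-X$, gives for every Borel set $X$ and $n\ge m^2/4+4$,
$$\mathbb E\,[\#(\Lambda\cap X)^m]\le C_m(1+|X|/V)^m, \tag{4}$$
where $C_m$ depends only on $m$.

Call $F$ *$A$-simple* if it is a finite sum $\sum_ic_i\prod_ja_{ij}(x_j)$ of real terms, with $\sum|c_i|\le e^{An}$, where each $a_{ij}$ has $L^1$ norm and total variation at most one.

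**Lemma 1.** *Let $A\ge1$, $n\ge n_0(A)$ and $|\log V|\le An$. Let $F$ be $A$-simple, with $\|F\|_1\le1$ and $V\|F\|_\infty\le\eta\le e^{-n/A}$. Then*
$$\Pr\Big(\big\|\mathcal PF-\textstyle\int F\big\|_\infty>\eta^{1/20}\Big)\le\eta^{1/20}.$$

The proof is in Appendix A. It will be essential that the exponent does not depend on $A$.

The next lemma reduces the design of a cell to the design of a density.

**Lemma 2.** *Let $1\le k<n$. If some $k$-exact density $g$ satisfies $\mathcal Pg=1$, then $\Lambda$ has a $k$-exact cell.*

*Proof.* The set $\mathcal K$ of all such densities is convex. It is bounded in $L^2$, because $g\le1/V$. It is also closed, because the fixed marginals make it tight, so that $L^2$ convergence implies $L^1$ convergence. By the Krein–Milman theorem it has an extreme point $g$.

Suppose that $g$ is not $\{0,1/V\}$-valued. Since $\mathcal Pg=1$, there are $\theta>0$, $\lambda\in\Lambda\setminus0$ and a set $X$ of positive measure and diameter less than $|\lambda|$, such that $g\ge\theta$ on $X$ and on $X+\lambda$. By the Lebesgue density theorem there are $t>0$ and a set $X'$ of positive measure and diameter less than $t$, with $X'+t\{0,1\}^n\subset X$. The nonzero function
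$$a=\sum_{\sigma\in\{0,1\}^n}(-1)^{\sigma_1+\dots+\sigma_n}\mathbf 1_{X'+t\sigma}$$
integrates to zero in each coordinate. Hence both functions $g\pm\theta\,(a-a(\cdot-\lambda))$ lie in $\mathcal K$, a contradiction. So $Vg$ is the indicator of a set, which becomes a cell after a change of measure zero. ∎

## IV. Proof of Theorem 2

From here through Section VI, $C$ denotes constants that depend only on $f$.

Under the hypotheses of either theorem, $f$ is bounded away from zero on some interval, of length $2\ell$ say. Let $\tau$ be the triangular density on its left half, and put $\mathsf d=\delta_0-\mathrm{Unif}[0,\ell]$. Then
$$|\mathsf d|*\tau\le Cf,\qquad |\hat{\mathsf d}(\xi)|\ge\min(1,|\xi|)/C. \tag{5}$$

Define
$$a(\xi)=\prod_{j=1}^n\Big(|\hat f(\xi_j)/\hat{\mathsf d}(\xi_j)|+|\hat\tau(\xi_j)|\Big).$$
Since $\xi\hat f(\xi)\in L^2$, Hölder's inequality gives $\int|\hat f|^{3/4}<\infty$. Therefore $\int a^{3/4}\le C^n$. By (3), almost surely no nonzero dual vector has a zero coordinate, and
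$$\mathbb E\Big(\sum_{\xi\in\Lambda^*\setminus0}a(\xi)\Big)^{3/4}\le\mathbb E\sum_{\xi\in\Lambda^*\setminus0}a(\xi)^{3/4}\le VC^n.$$
Take $V=c_0^{\,n}$ with $c_0$ small, and a lattice for which $\theta=\sum_{\xi\ne0}a(\xi)\le(Cc_0)^{4n/3}\le\frac12$.

Then $\mathcal P\tau^n\ge\frac12$, so $\chi=\tau^n/\mathcal P\tau^n$ satisfies $\chi\le2\tau^n$ and $\mathcal P\chi=1$. The real periodic function
$$u(x)=\sum_{\xi\in\Lambda^*\setminus0}e^{2\pi i\xi\cdot x}\prod_j\frac{\hat f(\xi_j)}{\hat{\mathsf d}(\xi_j)}$$
satisfies $|u|\le\theta$ and $\mathsf d^n*u=\mathcal Pf^n-1$. Put
$$g=f^n-\mathsf d^n*(\chi u).$$
By (1), $\mathcal Pg=1$. The subtracted term integrates to zero in each coordinate. By (5) its modulus is at most $2\theta C^nf^n$, which is at most $f^n$ if $c_0$ is small. Thus $g$ is an $(n-1)$-exact density, and Lemma 2 applies. ∎

## V. Proof of Theorem 1

We first prove the converse. We then build a $k$-exact density of height about $e^{-nR(\alpha)}$ and show that its periodization is nearly constant. Section VI removes the remaining defect. Throughout, $k=\lfloor\alpha n\rfloor$.

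### A. The function $R$

Rescaling $W$ shifts $\iota$, $R$ and $\frac1n\log V_k(n)$ by the same constant. We therefore assume $\|f\|_\infty=1$, so that $\iota\ge0$. By Hölder's inequality and $\mathbb E|W|<\infty$,
$$\mathbb E\,e^{\iota/3}=\int f^{2/3}<\infty. \tag{6}$$

For $c>0$, let $\psi$ be the positive multiple of $(\iota+c)^{-1}$ with $\mathbb E\psi^2=1$. Dominated convergence gives, as $c\to\infty$,
$$\operatorname{Var}\psi\sim v/c^2,\qquad h-\mathbb E[\psi^2\iota]\sim2v/c .$$
The variance is positive and continuous in $c$. So for small $\alpha$ we may choose $c=c(\alpha)$ with $\operatorname{Var}\psi=\alpha/2$, and with $c(\alpha)\to\infty$ as $\alpha\to0$. For any $c'>0$, the Cauchy–Schwarz inequality gives
$$1-\alpha/2=(\mathbb E\psi)^2\le\mathbb E[\psi^2(\iota+c')]\;\mathbb E[(\iota+c')^{-1}],$$
with equality at $c'=c$. Hence
$$R(\alpha)=\mathbb E[\psi^2\iota]=(2-\alpha)b-c,\qquad\text{where }\ \frac1{2b}=\mathbb E\frac1{\iota+c}. \tag{7}$$
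This proves (2). Also, $R$ is finite and convex on $(0,1)$, and so continuous there.

### B. No cell is larger

Take $\alpha'<\alpha$ and the corresponding $\psi$, and put $\psi_0=\psi-\mathbb E\psi$. In the orthogonal expansion
$$\psi^n=\sum_S(\mathbb E\psi)^{n-|S|}\psi_0^S,$$
let $P$ be the sum of the terms with $|S|\le(k-1)/2$. Under $f^n$,
$$\mathbb E(\psi^n-P)^2=\Pr\big(\mathrm{Bin}(n,\alpha'/2)>(k-1)/2\big)\to0.$$
We can write $\psi^n-P=P_1+\psi_0(x_1)P_2$, where $P_1$ and $P_2$ do not depend on $x_1$ and tend to zero in $L^2$. Since $\psi_0$ is bounded, also $\mathbb E[(\psi^n-P)^2\iota(W_1)]\to0$. Consequently
$$\mathbb EP^2\to1,\qquad \mathbb E\Big[P^2\cdot\frac1n\sum_j\iota(W_j)\Big]\to R(\alpha').$$

Both integrands are sums of functions of at most $k$ coordinates. The same limits therefore hold for the LQN of $k$-exact cells. For $\theta>0$, Markov's inequality shows that
$$\mathbb E\Big[P^2(\mathbf U);\ \sum_j\iota(U_j)\le n(R(\alpha')+\theta)\Big]$$
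is bounded away from zero. On the indicated event $f^n\ge e^{-n(R(\alpha')+\theta)}$, while $\mathbf U$ has density at most $1/V$. The expression is thus at most $(1+o(1))\,e^{n(R(\alpha')+\theta)}/V$. Letting $\theta\to0$ and $\alpha'\to\alpha$ gives $\limsup\frac1n\log V_k(n)\le R(\alpha)$.

### C. An exact density of small height

**Lemma 3.** *Let $X_1,X_2,\dots$ be i.i.d., with finitely many values, all positive, and with $\mathbb E(1+X_1)^{-1}\le\frac12$. Fix $\delta>0$. For large $n$ and all $1\le N\le m\le n$ there is a function $w(X_1,\dots,X_m)$ such that:*

- *$w=0$ on $\{\sum_jX_j\le N-\delta n\}$, and $\frac12\le w\le\frac32$ elsewhere;*
- *the conditional expectation of $w$ given any $m-N$ of the variables is one.*

The proof is in Appendix B.

Fix a small $\alpha$, and let $\rho<R=R(\alpha)$ and $V=e^{n\rho}$. Choose $0<\delta\le\alpha$ with $\rho\le R-(b+3)\delta$. All smallness requirements on $\alpha$ below depend only on $f$. The dimension is taken large last.

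By the coarea formula, $\{f>t\}$ is a finite union of intervals, up to a null set, for almost every $t>0$. Round $\iota$ upward to a grid of such levels with gaps at most $\delta$, truncate at a sufficiently high level, and add $\delta$. This gives a positive step function $y$, with finitely many steps, such that
$$\min(\iota,\alpha^{-1/8})\le y\le\iota+2\delta,\qquad \mathbb E\frac1{y(W)+c}\le\frac1{2b}.$$
Put $r=(y+c)/b-1$. Jensen's inequality gives $2b\le h+c\le2c$, so $r>0$. Moreover $\mathbb E(1+r)^{-1}\le\frac12$.

For each $J\subset[n]$ with $|J|\ge n-k$, apply Lemma 3 to $(r(W_j))_{j\in J}$ with $N=n-k$, and let $g_J=f^Jw$. Then $g=g_{[n]}$ is a $k$-exact density. Let
$$\mathcal G=\Big\{x:\sum_{j=1}^nr(x_j)>n-k-\delta n\Big\}.$$
The threshold is the same for every $J$, and $r>0$. Therefore
$$\tfrac12f^n\mathbf 1_{\mathcal G}\le g\le\tfrac32f^n\mathbf 1_{\mathcal G},\qquad f^Sg_{S^c}\le3g\quad(|S|\le k). \tag{8}$$
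By (7), for large $n$,
$$\Big\{\sum_j y(x_j)\ge nR\Big\}\subset\mathcal G\subset\Big\{\sum_j y(x_j)>n(R-b\delta)\Big\}. \tag{9}$$
Since $f\le e^{2\delta-y}$, it follows that $V\|g\|_\infty\le\frac32e^{-\delta n}$.

### D. Almost all lattices are suitable

Define the *defect* $\Delta=\mathcal Pg-1$, and set
$$\gamma=\frac{h-R}2,\quad t_*=n(R+\gamma),\quad \varepsilon=e^{-\gamma n/40},\quad K=\lfloor\alpha^{3/4}n\rfloor,\quad \bar y=\min(y,\alpha^{-1/8}).$$
By (2), $\gamma$ has order $\sqrt\alpha$. Hence, for small $\alpha$,
$$\alpha^{-C\alpha n}\big(\sqrt\varepsilon+e^{-K}\big)\to0. \tag{10}$$
Factors such as $C^k\sum_{j\le k+1}\binom nj$ are at most $\alpha^{-C\alpha n}$, and will be absorbed by (10).

Let $\kappa_s(x)=e^{-|x|/s}/(2s)$ and $s_i=2^i/\alpha$. Define
$$\Gamma_{J,t}=f^J\,\mathbf 1\Big\{\sum_{j\in J}\bar y(x_j)\ge t\Big\}\le e^{-t+2\delta n},\qquad \chi_T^0=\tau^T\,\Gamma_{T^c,t_*}.$$
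By (6), $\mathbb E\bar y\ge h-\alpha$ for small $\alpha$. Since $t_*=n(h-\gamma)$, the law of large numbers gives $\int\chi_T^0\to1$, uniformly over $|T|\le k+1$.

**Lemma 4.** *With probability tending to one, the lattice has all of the following properties.*

(a) $\|\Delta\|_\infty\le2e^{-\delta n/20}$.

(b) $\|\mathcal P\chi_T^0-\int\chi_T^0\|_\infty\le\varepsilon$ *for $|T|\le k+1$.*

(c) $\big|\int\chi_\emptyset^0\,\Delta\,dx_{B^c}\big|\le\varepsilon f^B$ *for $|B|\le K$.*

(d) $\|\kappa_{s_i}^{S^c}*\Delta\|_\infty\le s_i^{-n/40}$ *for $|S|\le k$ and $i\ge0$.*

(e) $\mathcal P(\kappa_1^S\kappa_{s_0}^{S^c})\le2$ *for $|S|\le k$.*

*Proof.* Each function to which we apply Lemma 1 has $L^1$ norm at most one. Each is $A$-simple, for an $A$ that depends on $f$, $\alpha$, $\rho$ and $\delta$, but not on $n$ or $i$.

For (a), use $g$. For (b), use $\chi_T^0$, which satisfies $V\|\chi^0_T\|_\infty\le C^{k+1}e^{-(\gamma-2\delta)n}\le e^{-\gamma n/2}$.

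For (c), note that $\chi_\emptyset^0=f^B\,\Gamma_{B^c,t}$ with $t=t_*-\sum_{j\in B}\bar y(x_j)$. This $t$ takes polynomially many values, all at least $t_*-\alpha^{5/8}n$. For each of them use
$$F(x)=\int g(x_B,x_{B^c}+z)\,\Gamma_{B^c,t}(z)\,dz .$$
By (8), $V\|F\|_\infty\le\frac32V\|\Gamma_{B^c,t}\|_\infty\le e^{-\gamma n/2}$. Lemma 1 then gives
$$\Big|\int\Delta(x_B,x_{B^c}+z)\,\Gamma_{B^c,t}(z)\,dz\Big|\le\varepsilon .$$
When (a) holds, the left side is continuous in $x_{B^c}$. So we may set $x_{B^c}=0$, for almost every $x_B$. Parts (b) and (c) involve at most $\alpha^{-C\alpha^{3/4}n}=o(1/\varepsilon)$ functions.

For (d) and (e), use $\kappa_{s_i}^{S^c}*g$ and $\kappa_1^S\kappa_{s_0}^{S^c}$. With $s$ the relevant scale, $V\|F\|_\infty\le\frac32e^{nh}(2s)^{-(n-k)}\le s^{-n/2}$. The total failure probability is at most $\alpha^{-C\alpha n}\sum_is_i^{-n/40}\to0$. ∎

## VI. Removing the defect

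Fix a lattice as in Lemma 4. Call an integrable function *balanced* if all of its $k$-dimensional marginals vanish. For a periodic function $u$, define
$$[u]=\inf\{\theta:\ u=\mathcal PH\text{ for some balanced }H\text{ with }|H|\le\theta g\}.$$
This is a seminorm, possibly infinite. It is countably subadditive on uniformly convergent series.

It suffices to show that $[\Delta]<1$. Indeed, the corresponding $g-H$ is then a $k$-exact density with periodization one, and Lemma 2 applies.

### A. Differences of order $k+1$

For a measure $\nu$ on $\mathbb R$ with total mass zero and finite first moment, put $\mathcal J\nu(x)=\nu((-\infty,x])$. Let $\mathsf D=\delta_0-\mathrm{Exp}(1)$, so that $\hat{\mathsf D}(\xi)=2\pi i\xi/(1+2\pi i\xi)$. Comparing Fourier transforms gives
$$\nu=\mathsf D*(\nu+\mathcal J\nu). \tag{11}$$

**Lemma 5.** *If $|T|=k+1$ and $u$ is bounded and periodic, then $[\mathsf D^T*u]\le C^{k+1}\|u\|_\infty$.*

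*Proof.* The function $\hat{\mathsf D}/\hat{\mathsf d}-1$ is smooth, and both it and its derivative are $O(1/|\xi|)$. It is therefore the Fourier transform of an integrable function. Thus $\mathsf D=\mathsf d*\beta$ for a finite measure $\beta$.

Put $\chi_T=\chi_T^0/\mathcal P\chi_T^0$. Then $\mathcal P\chi_T=1$, and $\chi_T\le2\chi_T^0$ by (b). Let
$$H=\mathsf d^T*\big(\chi_T\cdot(\beta^T*u)\big).$$
By (1), $\mathcal PH=\mathsf D^T*u$. The function $H$ is balanced, because every set of $k$ coordinates omits a member of $T$. Finally, by (5), (9) and (8),
$$|H|\le C^{k+1}\|u\|_\infty\,f^T\Gamma_{T^c,t_*}\le2C^{k+1}\|u\|_\infty\,g.\qquad∎$$

Split the unit mass on $\mathbb R^n$ as $L_s+M_s$, where
$$L_s=\sum_{|S|\le k}(\delta_0-\kappa_s)^S\kappa_s^{S^c},\qquad M_s=\sum_{|S|>k}(\delta_0-\kappa_s)^S\kappa_s^{S^c}.$$
Expanding the differences shows that $L_s$ is a signed sum of at most $\alpha^{-C\alpha n}$ operators $\kappa_s^{S^c}*$ with $|S|\le k$. Grouping the sets $S$ by their first $k+1$ elements shows that
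$$M_s=\sum_{|T|=k+1}(\delta_0-\kappa_s)^T\,\kappa_s^{\{j<\max T\}\setminus T}.$$
By (11), $\delta_0-\kappa_s$ is $\mathsf D$ convolved with a measure of norm at most $2+s$. So Lemma 5 and (d) give, for $s=s_i$,
$$[M_s*u]\le s^{C\alpha n}\|u\|_\infty,\qquad \|L_s*\Delta\|_\infty\le s^{C\alpha n-n/40}. \tag{12}$$

Now $L_s-L_{2s}=M_{2s}*L_s-M_s*L_{2s}$. We apply this identity to $\Delta$ and sum over $s=s_0,s_1,\dots$. By (12) the series converges uniformly, and
$$[L_{s_0}*\Delta]\le2\sum_{i\ge0}s_i^{C\alpha n-n/40}\to0. \tag{13}$$

### B. A first correction

We cannot apply the first bound in (12) to $\Delta$ itself, because $\delta$ may be much smaller than $\alpha$. We first replace $\Delta$ by a much smaller function.

Recall the Hoeffding decomposition of a bounded function $\phi$:
$$\phi=\sum_B\phi_B,\qquad \phi_B(x_B)=\sum_{B'\subset B}(-1)^{|B\setminus B'|}\,\mathbb E[\phi(\mathbf W)\mid \mathbf W_{B'}=x_{B'}].$$
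The function $f^B\phi_B$ integrates to zero in each coordinate of $B$. The marginal of $f^n\phi$ on a set $J$ is $f^J\sum_{B\subset J}\phi_B$.

Let $\chi=\chi^0_\emptyset/\mathcal P\chi^0_\emptyset$ and $\phi=\chi\Delta/f^n$. By (b), $\chi$ differs from $\chi_\emptyset^0/\int\chi_\emptyset^0$ by at most $4\varepsilon f^n$. Hence, by (a) and (c), the conditional expectations of $\phi$ given at most $K$ coordinates are bounded by $6\varepsilon$. Define
$$H_0=\sum_{|S|\le k}\phi_S\,f^Sg_{S^c},\qquad H_1=\chi\Delta-H_0 .$$

Let $|J|=k$. The term of $H_0$ indexed by $S$ has marginal zero on $J$ if $S\not\subset J$. If $S\subset J$, its marginal is $f^J\phi_S$, by Lemma 3. So $H_1$ is balanced.

By (8) and (10), $|H_0|\le\sqrt\varepsilon\,g$. Since $\chi\le4g$, also $|H_1|\le o(1)\,g$. Put $u=\mathcal PH_0$, so that $\|u\|_\infty\le2\sqrt\varepsilon$ and $\Delta=\mathcal PH_1+u$. Writing $L=L_{s_0}$ and $M=M_{s_0}$, we obtain
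$$\Delta=\mathcal PH_1+M*u+L*\Delta-L*\mathcal PH_1. \tag{14}$$
The seminorm of the first term tends to zero, by the bound on $H_1$. So does that of the second, by (12) and (10), and that of the third, by (13).

### C. The last term

Let $\varphi=H_1/f^n$, so that $|\varphi|\le1$. Its conditional expectations given at most $K$ coordinates are bounded by $2\sqrt\varepsilon$. Its Hoeffding components therefore satisfy
$$\varphi_B=0\quad(|B|\le k),\qquad \|\varphi_B\|_\infty\le2^{|B|+1}\big(\sqrt\varepsilon+\mathbf 1\{|B|>K\}\big). \tag{15}$$

Write $\kappa=\kappa_{s_0}$, and note that $|\kappa'|=\alpha\kappa$. Fix $|S|\le k$ and $|B|>k$. Choose $T\subset B$ with $|T|=k+1$, and put $B'=B\setminus(S\cup T)$. Apply (11) in the coordinates of $T$, and integrate by parts in those of $B'$. This gives $\kappa^{S^c}*(f^n\varphi_B)=\mathsf D^T*G$, where
$$G=(\kappa')^{B'}*\kappa^{S^c\setminus B'}*\big((I+\mathcal J)^T\mathcal J^{B'}(f^n\varphi_B)\big).$$

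Let $\bar f(x)=\min\{\Pr(W\le x),\Pr(W>x)\}$. If $|a|\le f$ and $\int a=0$, then $|\mathcal Ja|\le\bar f$. Hence
$$|G|\le\alpha^{|B|-2k-1}\|\varphi_B\|_\infty\ \kappa^{S^c}*\big((f+\bar f)^Bf^{B^c}\big).$$
The function $f+\bar f$ is integrable and of bounded variation. It is therefore dominated by $\kappa_1$ convolved with a finite measure. We use this bound in the coordinates of $S$. The last convolution is then dominated by $\kappa_1^S\kappa^{S^c}$ convolved with a measure of mass at most $C^{|B|}$. Property (e) bounds $\|\mathcal PG\|_\infty$, and Lemma 5 gives
$$\big[\kappa^{S^c}*\mathcal P(f^n\varphi_B)\big]\le\alpha^{-2k-1}(C\alpha)^{|B|}\|\varphi_B\|_\infty .$$

We sum over $B$ and over the terms of $L$, using (15) and $\mathbf 1\{|B|>K\}\le e^{|B|-K}$. By (10),
$$[L*\mathcal PH_1]\le\alpha^{-C\alpha n}(1+C\alpha)^n\big(\sqrt\varepsilon+e^{-K}\big)\to0.$$
Thus (14) gives $[\Delta]\to0$, and Theorem 1 is proved. ∎

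## VII. Examples

For Gaussian noise $v=\frac12$, so exactness on every $\alpha n$ coordinates costs $(1+o(1))\sqrt\alpha$ nats per dimension as $\alpha\to0$. For Laplace and exponential noise $v=1$, and the cost is $(1+o(1))\sqrt{2\alpha}$. Theorem 2 applies to the Gaussian and Laplace densities. These examples also mark the limits of the two theorems.

**The formula of Theorem 1 can fail for $\alpha$ near one.** Let $W$ be standard Gaussian and $\alpha\ge0.99$. Let $\mathbf U$ be $k$-exact LQN, and take $\omega\in2\pi\Lambda^*\setminus0$. The variables $a_j=e^{i\omega_jU_j+\omega_j^2/2}-1$ have mean zero, and $\mathbb E|a_j|^2=e^{\omega_j^2}-1$. Since $\mathbb E\prod_j(1+a_j)=0$,
$$1\le\sum_{|T|>k}\Big|\mathbb E\prod_{j\in T}a_j\Big|\le\sum_{|T|>k}\big(e^{|\omega|^2/|T|}-1\big)^{|T|/2}.$$
The second step uses Cauchy–Schwarz on two halves of $T$, followed by the concavity of $\log(e^x-1)$.

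Suppose that $V^{2/n}\ge0.97\cdot2\pi$. Sphere packings have density at most $2^{-0.599n+o(n)}$ [18], so for large $n$ some such $\omega$ has $|\omega|^2\le0.67n$. The right side is then at most $0.97^{k/2}\sum_{j>k}\binom nj$, which tends to zero when $\alpha$ is close enough to one. This is a contradiction. For such $\alpha$ and large $n$, therefore, $V_k(n)^{2/n}\le0.97\cdot2\pi$. On the other hand $e^{2R(\alpha)}\ge\|f\|_\infty^{-2}=2\pi$.

**Theorem 2 can fail for a density with a jump.** Let $W$ be exponential, with characteristic function $q(\omega)=(1-i\omega)^{-1}$. Suppose that an $(n-1)$-exact cell exists for some $n\ge2$. Then every $\omega\in2\pi\Lambda^*\setminus0$ satisfies
$$\mathbb E\prod_j\big(e^{i\omega_jU_j}-q(\omega_j)\big)=-\prod_jq(\omega_j).$$
In particular, no $\omega_j$ vanishes. As $t\to\infty$, Minkowski's theorem provides such vectors with $|\omega_1|\le t$ and $\omega_j=O(t^{-1/(n-1)})$ for $j\ge2$. By discreteness, $|\omega_1|\to\infty$. The modulus of the right side is at least of order $1/t$. The left side is $o(|\omega_2\cdots\omega_n|)=o(1/t)$, by dominated convergence and the Riemann–Lebesgue lemma. So no such cell exists.

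## VIII. Summary

A fixed lattice with a fixed cell can produce noise that is exactly i.i.d. on every $\alpha n$ coordinates. For regular targets and $\alpha<\alpha_0(f)$, the optimal volume exponent is $R(\alpha)$, and random lattices attain it. When $f'\in L^2$, exactness on every $n-1$ coordinates is possible. These are existence results and provide no efficient encoder. The optimal exponent for large $\alpha$ remains open.

## Appendix A. Proof of Lemma 1

Notation introduced in the appendices is local. Norms of periodic functions refer to the uniform probability measure on the torus.

**Step 1: band-limited functions.** Fix $A'\ge1$. Let $F$ be real, with $\|F\|_1\le1$ and $V\|F\|_\infty\le\eta\le e^{-n/A'}$. Suppose that $\hat F$ vanishes outside a centered box $Q$ with $V|Q|\le e^{A'n}\eta^{-1/2}$. We claim that for large $n$,
$$\Pr\big(\|\mathcal PF-\textstyle\int F\|_\infty>\eta^{1/10}\big)\le\eta^{1/10}. \tag{16}$$

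If $\eta\le e^{-10A'n}$, then by (3) the norm has mean at most $V\int|\hat F|\le(V|Q|\eta)^{1/2}\le\eta^{1/5}$, and (16) follows. Assume therefore that $\eta>e^{-10A'n}$, so that $V|Q|\le e^{6A'n}$.

Choose $m\ge72$, divisible by four, with $(1+\log m+16A')/m\le1/(90A')$. Choose a prime $p\ge me^{21A'}$. Let $t$ be the largest integer with $p^t\le\eta^{-1/2}$. Start from a random lattice $\Lambda_0$ of volume $p^tV$, and put $\Lambda_{i+1}=\Lambda_i+\mathbb Zz_i$, where $z_i$ is a uniform nonzero element of $p^{-1}\Lambda_i/\Lambda_i$. By invariance, $\Lambda_t$ is a random lattice of volume $V$. Let $u_i$ denote $\mathcal PF-\int F$ for $\Lambda_i$. Then
$$u_{i+1}=\frac1p\sum_{j=0}^{p-1}u_i(\cdot+jz_i).$$

By (3), $\mathbb E\|u_0\|_2^2=p^tV\|F\|_2^2\le\eta^{1/2}$. Apply (4) to the level sets of $|F(x+\cdot)|$ and use Minkowski's inequality. For $\Lambda_0$ this bounds $\mathbb E(\mathcal P|F|(x))^{m}$ by a constant, uniformly in $x$. Since $\|\mathcal P|F|\|_m^m=\int|F|\,(\mathcal P|F|)^{m-1}$, the mean of $\|u_0\|_m^m$ is bounded as well. Thus, except with probability $O(\eta^{1/4})$,
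$$\|u_0\|_2\le\eta^{1/8},\qquad\|u_0\|_m\le\eta^{-1/8},\qquad\Lambda_0^*\cap(m/p)Q=\{0\}.$$
The last condition fails with probability at most $(m/p)^ne^{11A'n}\le\eta$, by (3). Condition on such a $\Lambda_0$.

The frequencies of $u_i^{m/2}$ lie in $\Lambda_i^*\cap mQ$, and only the zero frequency lies in $p\Lambda_i^*$. So if $z$ is uniform on all of $p^{-1}\Lambda_i/\Lambda_i$ and $j\ne j'$,
$$\mathbb E_{x,z}\,|u_i(x+jz)\,u_i(x+j'z)|^{m/2}=\|u_i\|_{m/2}^m .$$
Expand $u_{i+1}^m$, and apply Hölder's inequality to each term that contains two distinct shifts. Excluding $z=0$ costs a factor of at most two, so
$$\mathbb E_{z_i}\|u_{i+1}\|_m^m\le2p^{1-m}\|u_i\|_m^m+2\|u_i\|_{m/2}^2\|u_i\|_m^{m-2}.$$
Interpolate $L^{m/2}$ between $L^2$ and $L^m$, and use Young's inequality and $\|u_i\|_2\le\|u_0\|_2$. The right side is then at most $p^{-m/2}\|u_i\|_m^m+O_{p,m}(\eta^{m/8})$. Iteration gives $\mathbb E\|u_t\|_m^m=O_{p,m}(\eta^{m/8})$. Hence $\|u_t\|_m\le\eta^{1/9}$, except with probability $O(\eta)$.

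By (3), $Z=\#(\Lambda_t^*\cap mQ)\le2m^ne^{16A'n}$, except with unconditional probability $\eta$. Cauchy–Schwarz applied to the Fourier series of $u_t^{m/2}$ gives
$$\|u_t\|_\infty\le Z^{1/m}\|u_t\|_m\le\eta^{-1/90}\eta^{1/9}=\eta^{1/10}.$$
This proves (16).

**Step 2: decomposition.** Fix a Schwartz probability density $\Phi$ with $\hat\Phi$ supported in $[-\frac12,\frac12]$. For a large constant $\Omega$, put $\Phi_j(x)=\Omega^{j+1}\Phi(\Omega^{j+1}x)$. Let $K_0=\Phi_0$, and for $j\ge1$ let $K_j=\Phi_j-\Phi_{j-1}$ and $K'_j=\delta_0-\Phi_{j-1}$.

Let $J$ be the least integer with $\Omega^J\ge e^{A_1n}\eta^{-1/2}$. Here $A_1$, chosen in Step 3, depends on $A$ but not on $\Omega$. Telescoping one coordinate at a time gives
$$F=\sum_{|\mathbf j|<J}K_{\mathbf j}*F+\sum_{|\mathbf j|=J}K'_{\mathbf j}*F.$$
In this sum $\mathbf j\in\mathbb Z_{\ge0}^n$, $|\mathbf j|=\sum_ij_i$ and $K_{\mathbf j}=\bigotimes_iK_{j_i}$. The kernel $K'_{\mathbf j}$ is the same product, except that it has $K'_{j_i}$ at the last nonzero position and $\delta_0$ after it.

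There are $\binom{n+J}n$ terms, and each kernel has norm at most $2^J$. Since $n\le A\log(1/\eta)$, a large $\Omega$ ensures $2^J\binom{n+J}n\le\eta^{-1/20}$. It therefore suffices to prove (16) for each term divided by $2^J$. When $|\mathbf j|<J$, the spectrum lies in a box of volume at most $\Omega^{n+J-1}$, and Step 1 applies.

**Step 3: the remaining terms.** Let $a$ have $L^1$ norm and total variation at most one, and let $j\ge1$. Integration by parts bounds $|K_j*a|$ and $|K'_j*a|$ by $\nu*(1+\Omega^j|\cdot|)^{-8}$, where $\nu$ is a positive measure of mass at most an absolute constant $C_1$. The same bound with $j=0$ holds for $|a|$ and $|K_0*a|$. Hence $G=K'_{\mathbf j}*F$ satisfies
$$|G|\le\nu*\Theta^4,\qquad\Theta(x)=\prod_i(1+\Omega^{j_i}|x_i|)^{-2},$$
where $\nu$ now has mass at most $C_1^ne^{An}$.

We have $\int\Theta=2^n\Omega^{-J}$ and $\Theta(x)\Theta(x')\le\Theta(x-x')$. Comparing each term with the largest one gives
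$$\sum_\lambda\Theta^2(x+\lambda)\le Y_1:=\sum_\lambda\Theta(\lambda).$$
Put $X=\sum_\lambda|G(x+\lambda)|$, and separate the diagonal terms of $X^2$. Using $\Theta^4(x)\Theta^4(x')\le\Theta^2(x)\Theta(x-x')$ on the others, we get
$$X^2\le\|G\|_\infty X+Y_1Y_2,\qquad Y_2=\iint\sum_{\lambda\ne0}\Theta(\lambda+z-z')\,\nu(dz)\,\nu(dz').$$
By (3), both $\mathbb E(Y_1-1)$ and $\mathbb E\,V^2Y_2$ are at most $\eta^{1/2}$ if $A_1$ is large. So, except with probability $2\eta^{1/4}$, we have $\mathcal P|G|=VX\le2^J\eta+2\eta^{1/8}$ almost everywhere. The same bound then holds for $|\int G|$, and (16) follows for $2^{-J}G$. ∎

## Appendix B. Proof of Lemma 3

Let $X_1$ take the values $r_1,\dots,r_q$ with positive probabilities $\pi_1,\dots,\pi_q$. Put $Z=\{\sum_jX_j\le N-\delta n\}$. Let $P$ be a real symmetric function of $X_1,\dots,X_m$ that is a sum of functions of at most $m-N$ variables. We claim that
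$$\mathbb E[|P|;Z]\le\tfrac12\,\mathbb E[|P|;Z^c]. \tag{17}$$

Let $m_l$ count the occurrences of $r_l$, and define the polynomial
$$G(z)=\mathbb E\Big[P\prod_lz_l^{m_l}\Big],\qquad z\in\mathbb C^q.$$
It is divisible by $(\sum_l\pi_lz_l)^N$, and $|G|\le\mathbb E|P|$ on the unit polydisc. For small $t>0$, put
$$\sigma=\frac{1-t}{1+t},\qquad\rho_l=\frac{1-tr_l}{1+tr_l},$$
and take any $z$ with $|z_l|=\rho_l$ for all $l$.

The set $D_l=\{\zeta:|\zeta-z_l|\le\sigma|1-\bar z_l\zeta|\}$ is a disc inside the unit disc. The modulus of its center minus its radius equals
$$\frac{\rho_l-\sigma}{1-\sigma\rho_l}=\frac2{1+r_l}-1 .$$
By hypothesis, the $\pi$-average of these numbers is at most zero. The disc $\sum_l\pi_lD_l$ therefore contains the origin. Choose $\zeta_l\in D_l$ with $\sum_l\pi_l\zeta_l=0$.

By the definition of $D_l$, there is a holomorphic self-map $\phi_l$ of the unit disc with $\phi_l(0)=\zeta_l$ and $\phi_l(\sigma)=z_l$. The function $G(\phi_1,\dots,\phi_q)$ vanishes to order at least $N$ at zero. The Schwarz lemma gives $|G(z)|\le\sigma^N\mathbb E|P|$.

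Now $P$ is constant on each type class. So Cauchy's coefficient estimate shows that a type $(m_l)$ contained in $Z$ contributes at most
$$\sigma^N\prod_l\rho_l^{-m_l}\,\mathbb E|P|\le e^{-2t\delta n+O(t^3)n}\,\mathbb E|P|$$
to $\mathbb E[|P|;Z]$. There are at most $(n+1)^q$ types. For a small fixed $t$ and large $n$ the total is at most $\frac13\mathbb E|P|$, which gives (17).

By (17), the map $P|_{Z^c}\mapsto\mathbb E[P;Z]$ is a well-defined linear functional of norm at most $\frac12$ on a subspace of $L^1(Z^c)$. The Hahn–Banach theorem gives $w'$ with $|w'|\le\frac12$ and $\mathbb E[Pw';Z^c]=\mathbb E[P;Z]$. We may average $w'$ over permutations. Then $w=(1+w')\mathbf 1_{Z^c}$ is symmetric and satisfies $\mathbb E[Pw]=\mathbb EP$. By symmetrization, this identity holds for every function $P$ of at most $m-N$ variables. ∎

## References

[1] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

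[2] T. Gariby and U. Erez, "On general lattice quantization noise," arXiv:1906.01680.

[3] E. Agustsson and L. Theis, "Universally quantized neural compression," arXiv:2006.09952.

[4] M. Hegazy and C. T. Li, "Randomized quantization with exact error distribution," *IEEE Information Theory Workshop*, 2022.

[5] C. W. Ling and C. T. Li, "Vector quantization with error uniformly distributed over an arbitrary set," arXiv:2305.06788.

[6] C. W. Ling and C. T. Li, "Rejection-sampled universal quantization for smaller quantization errors," arXiv:2402.03030.

[7] S. Gutmann, J. H. B. Kemperman, J. A. Reeds and L. A. Shepp, "Existence of probability measures with given marginals," *Ann. Probab.*, vol. 19, 1991.

[8] A. Kirac and P. P. Vaidyanathan, "Results on lattice vector quantization with dithering," *IEEE Trans. Circuits Syst. II*, vol. 43, 1996.

[9] B. Letwin, V. Reis and T. Rothvoss, "Strongly log-concave measures and lattices," arXiv:2610.29238.

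[10] A. Tietäväinen, "An upper bound on the covering radius as a function of the dual distance," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[11] L. Bazzi, "On the tightness of Tietäväinen's bound for distributions with limited independence," arXiv:1707.00552.

[12] O. Ordentlich, O. Regev and B. Weiss, "Bounds on the density of smooth lattice coverings," arXiv preprint, 2023.

[13] B. Lund, "Two-sided linear hashing and quadratic density bounds for smooth lattice coverings," arXiv:2609.20351.

[14] D. Doron, T. Leonov, J. Mosheiff, H. Navas, N. Resch and J. Ribeiro, "Discrepancy for random linear codes," arXiv:2606.24471.

[15] C. A. Rogers, "Lattice coverings of space," *Mathematika*, vol. 6, 1959.

[16] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, vol. 46, 1945.

[17] C. A. Rogers, "The number of lattice points in a set," *Proc. London Math. Soc.* (3), vol. 6, 1956. The bound is restated in the introduction of N. Gargava, V. Serban and M. Viazovska, arXiv:2308.15275.

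[18] G. A. Kabatiansky and V. I. Levenshtein, "Bounds for packings on a sphere and in space," *Probl. Inf. Transm.*, vol. 14, 1978.
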